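# A Universality Theorem for the Graph Shift-type Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Shift and dominant set clustering find dense subgraphs by running the discrete replicator dynamics on a symmetric affinity matrix. This iteration increases a quadratic objective and converges, but convergence theorems do not say which subgraph it returns. We show that this question is at least as hard as every problem solvable in elementary time. For each elementary set $L$ of integers there are two fixed affinity matrices $A,A'$ with the following property. For large $N$, the dynamics on $A+A'/N$, started at the barycenter, converges to one strict local maximum if $N\in L$ and to another if $N\notin L$. Hence no algorithm whose running time is a tower of exponentials of fixed height can predict the returned cluster, even on unweighted graphs. It is also undecidable whether the cluster is stable under a vanishing perturbation of the affinities. No complexity assumption is used.

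**General Terms:** Theory

**Keywords:** Graph Shift; dominant sets; replicator dynamics; non-elementary complexity; undecidability.

## 1. Introduction

The Graph Shift (GS) Algorithm [10] and the Dominant Sets and Pairwise Clustering (DSPC) Algorithm [17] extract dense subgraphs from noisy affinity data. Both rely on the discrete replicator dynamics with a symmetric matrix. The same map is a standard heuristic for maximum clique, and it is the classical equation of natural selection at one locus.

The qualitative theory of this map is well developed. The objective increases at each step [3], and orbits converge to single points [11]. Fan and Cao [5] studied GS and DSPC through Zangwill's theorem, aiming to guarantee that they end at a local maximum. Their solution set is the set of Karush–Kuhn–Tucker (KKT) points, so three questions remain. Which cluster is returned? Is it a local maximum? Does it survive small changes in the affinities? For a monotone iteration that always converges, one might expect usable criteria.

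Earlier lower bounds for related monotone processes are of NP, PSPACE or exponential type. Predicting standard local search is PSPACE-complete [16], and symmetric Hopfield networks simulate space-bounded computation [19]. For the present dynamics, it is NP-hard to decide whether a stable polymorphism exists [15]. Multiplicative weights can need exponential time in potential games [1].

Undecidability is known for replicator dynamics with general payoff matrices [2, 9], including a discrete-time result for exponential weights [9]. Those constructions use orbits that keep executing machine steps, and they do not apply to symmetric matrices. Biggar, Papadimitriou and Piliouras [4] conjectured that the attractor reached by the replicator flow from a given point is computable in polynomial time. Our results rule out the analogue for the discrete map, even with a symmetric matrix and with elementary time.

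The contributions are as follows.

1. We prove a universality theorem: a fixed linear family of symmetric matrices decides any prescribed elementary set through the limit of the dynamics (Theorems 2 and 3).
2. We deduce that predicting the cluster of GS or DSPC is not elementary, and neither is deciding whether the limit is a local maximum (Theorem 4).
3. We prove that stability of the cluster under a vanishing perturbation is undecidable (Theorem 5).

Section 2 defines the algorithms. Section 3 recalls two classical results and describes the graph. Section 4 states six propositions and derives the main theorem. Section 5 transfers it to GS-type algorithms, and Section 6 concludes. The propositions are proved in Appendices A–F.

## 2. Preliminaries

### 2.1 The optimization problem

Let $A$ be symmetric and nonnegative, and let $\Delta$ be the probability simplex. Dense subgraphs are modeled by local maximizers of
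$$g(x)=x^TAx,\qquad x\in\Delta .$$
We call $(Ax)_v$ the *fitness* of vertex $v$. A point is a KKT point if every fitness is at most $g(x)$. An *affinity matrix* is symmetric, nonnegative and rational, with zero diagonal.

### 2.2 Mapping definition

The replicator dynamics is
$$x_v(t+1)=x_v(t)\,\frac{(Ax(t))_v}{g(x(t))}.\tag{1}$$
If $g(x)>0$, one step strictly increases $g$ unless $x$ is a fixed point [3]. So every accumulation point of an orbit is fixed, and $x(t+1)-x(t)\to0$. If an orbit with positive coordinates converges, its limit is a KKT point, since otherwise some coordinate would grow geometrically.

The neighborhood expansion at $x$ forms the vector $b$ with entries $\max((Ax)_v-g(x),0)$ off the support of $x$ and zero on it. It then maximizes $g$ on the segment from $x$ to $b/\|b\|_1$.

### 2.3 Procedures and stopping criteria

DSPC runs (1) from the barycenter and returns the limit, whose support is the cluster. GS starts at a single vertex and alternates an expansion with a run of (1) to its limit, stopping at a KKT point. Arithmetic is exact throughout.

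## 3. Mapping from Elementary Sets to Graphs

### 3.1 Elementary sets

Put $\exp_0(N)=N$ and $\exp_{k+1}(N)=2^{\exp_k(N)}$.

**Definition 1.** A set or function is *elementary* if it is computable in time $O(\exp_k(\text{input length}))$ for some fixed $k$.

**Theorem 1** (Mazzanti [14], Marchenkov [12]). *Every elementary function on $\mathbb N$ is a composition of constants, $x+y$, $\max(x-y,0)$, $\lfloor x/y\rfloor$ and $2^x$, where $\lfloor x/0\rfloor=0$.*

**Lemma 1** (Hardy [7]). *A function built from $N$ and constants by field operations, $\exp$ and $\ln$, and defined for all large $N$, is eventually positive, negative or zero. It is $O(\exp_k(N))$ for some $k$.*

By an *exp-log term* we mean such a function built from $1$ and $N$ in which $\ln$ is applied only to numbers in $(1,2]$.

### 3.2 Mapping

Until Section 5 we allow loops. We also drop the denominator in (1), except when discussing $g$ or limits; this changes no ratio of coordinates. Write $U(v)=\log_2x_v$ and $a(v,v')$ for the weights.

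Suppose a graph is layered and each layer has much less mass than the previous one. Then the fitness of a vertex comes almost entirely from the previous layer, although the weights are symmetric. In each step, $U(v)$ changes by roughly the largest value of $U$ among the neighbors of $v$. So a layer takes maxima and integrates them over time. The following circuits describe this.

**Definition 2.** Given positive parameters $s_0,S,\alpha_0,\alpha_1,\dots$, define *sources* on $[-s_0,S]$ by
$$\Phi_j(s)=\alpha_j(e^s-e^{-s_0}),\qquad \Phi_*(s)=\Phi_0(s)\,\frac{e^{s+s_0}+1}{e^{s_0}+1}.$$
Let $\mathcal If(s)=\int_{-s_0}^sf$. The class $\mathcal P_0$ consists of the nonnegative integer combinations of $\Phi_*$, $\Phi_j$ and $\Phi_j/N$. The class $\mathcal P_{d+1}$ consists of the expressions $\mathcal I\max(p_1,\dots,p_k)$ with $p_i\in\mathcal P_d$.

Our graph has three components.

**1) Clock.** This is a path $c_0,\dots,c_{r+1}$. The loop at $c_j$ and the edge $c_jc_{j+1}$ both have weight $\lambda_j$, where
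$$\lambda_0=1,\qquad\lambda_1=1+1/N,\qquad\lambda_j=4^j\quad(j\ge2).$$

**2) Layered network.** There are layers $V_1,\dots,V_{m+1}$. The *parents* of a vertex are its neighbors in the previous layer, or in the clock if it lies in $V_1$. Each $V_k$ with $k\le m$ contains a distinguished vertex $w_k$. The other vertices of these layers are *ordinary*.

- $V_1=\{o,h,\ell,w_1\}$. Their weights on $(c_{r-1},c_r)$ are, respectively,
$$(1,1),\qquad(2,\tfrac12),\qquad(2^{-12\gamma},1),\qquad(\tfrac12,\tfrac12).$$
- An ordinary vertex $[\beta,k]$ of $V_2$ has weights $(1,2^{-\beta},k)$ on $(o,h,\ell)$. We include $[0,0]$ and
$$u=[45,3],\qquad f_*=[5\gamma+1,2],\qquad f_j=[5\gamma+j\gamma_0,1]\quad(0\le j\le J).$$
- $V_3,\dots,V_{d+3}$ contain disjoint expression trees for four circuits $p_0,\dots,p_3\in\mathcal P_d$, with roots $\mathsf P_0,\dots,\mathsf P_3\in V_{d+3}$. Tree edges have weight 1. A leaf is an element of $\mathcal P_0$ and lies in $V_3$. It has weight 1 on $[0,0]$, and its weights on $f_*,f_j$ are its total coefficients of $\Phi_*,\Phi_j$.
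- $V_{d+4},\dots,V_m$, where $m=d+7$, contain an integrality test that feeds $V_{m+1}=\{v_+,v_-\}$. It is specified in Appendix E.

**3) Spine.** Put $w_0=c_{r+1}$. The spine is the path $w_0,\dots,w_m$ together with $v_\pm$, both joined to $w_m$. Its weights are integers, the same for both signs, with
$$a(w_0,w_0)<a(w_0,w_1)<a(w_1,w_1)<\dots<a(w_m,w_m)<a(w_m,v_\pm)<\tfrac12a(v_\pm,v_\pm).$$
We choose each new loop so large that all principal submatrices on the spine are nonsingular. One further edge, of weight 1, joins $u$ to $w_3$.

*Table 1: Roles of the components.*

| Component | Role |
|---|---|
| Clock | Produces a long time scale, and hence high precision |
| Network | Computes a real number and tests whether it is nearly an integer |
| Spine | Freezes the answer and then carries the mass to it |

Driving a Lyapunov system by a clock is an idea used in [19]. Max-plus approximations of replicator log-ratios are used in [9]. Our clock exploits the slow spread of a rare recessive allele [6].

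The *nominal start* gives $c_j$ mass $(\eta/8)^j$ and gives $v\in V_k$ mass $\zeta^k2^{b_v}$. The integer *offset* $b_v$ is zero unless stated otherwise. A start is *admissible* if, after a common rescaling, each coordinate is within a factor 2 of its nominal value.

The constants are chosen in this order:

1. the absolute constants of the test, including an integer $\Lambda$;
2. the circuits, and with them $d$, $m$ and $J$;
3. $\gamma_0=32m+1$ and $\gamma=(J+2)\gamma_0$;
4. a large $r\ge3$, such that all weights outside the spine are at most $\lambda_r$;
5. the spine weights, then a small $\eta$, then the remaining offsets, and last a small $\zeta$.

Both $\eta$ and $\zeta$ are powers of 2. The resulting matrix has the form $A+A'/N$ with $A,A'$ fixed, nonnegative and rational. From now on $N$ is large and the start is admissible. Asymptotic notation is uniform in $t$ and in the start.

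## 4. Universality of the Replicator Dynamics

The first proposition reduces membership in $L$ to one test on one real number.

**Proposition 1.** *For every elementary $L\subseteq\mathbb N$ there is an exp-log term $\phi(N)\ge1$ that is within $2^{-20}$ of $\mathbb Z$ if $N\in L$, and within $2^{-20}$ of $\mathbb Z+\frac12$ otherwise.*

Circuits can compute such a number as the distance between two sign changes. Call a quantity *negligible* if it is $O(e^{-cs_0})$ for a constant $c>0$.

**Proposition 2.** *For every exp-log term $W\ge1$ there are $d\ge1$, $J$, $k$ and expressions $p_0,\dots,p_3\in\mathcal P_d$ in $\Phi_*,\Phi_0,\dots,\Phi_J$, all independent of $N$, with the following property. Fix any $\Gamma\ge1$, and suppose*
$$s_0\ge\exp_k(N),\qquad S=\Gamma s_0,\qquad\alpha_j\ge e^{2S}\alpha_{j+1}\quad(j<J).$$
*Then there are $0\le b_1<b_2<b_3=o(s_0)$, with $b_2-b_1=1$ and $b_3-b_2=W$, and a negligible $\nu$, such that for $i=1,2,3$*
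$$p_i-p_{i-1}\le0\ \text{ on }[-s_0,b_i-\nu],\qquad p_i-p_{i-1}\ge\alpha_J\ \text{ on }[b_i+\nu,S].$$

We use these circuits for $W=\Lambda\phi$ and take $r>k$. Propositions 3–5 show that the graph carries out the computation. Let $y_j=x_{c_j}/x_{c_{j-1}}$, and let $T_j$ be the first time at which $y_j>\eta$.

**Proposition 3.**

*(a) For $t\le T_{r+1}$, the fitness of a layer vertex equals the contribution of its parents times a factor in $[1,1+2^{-t-3}]$. The same holds for a clock vertex and the contribution of the clock.*

*(b) All $T_j$ are finite, $T_1\ge N$, and $T_j-T_{j-1}\ge(64\eta)^{-T_{j-1}}$ for $j\ge2$.*

*(c) For $T_j\le t\le T_{r+1}$ we have $y_j\ge\frac\eta2(1+\eta_j)^{t-T_j}$, where $\eta_1=\eta/(3N)$ and $\eta_j=\eta$ for $j\ge2$.*

**Proposition 4.** *There are $s_0\ge T_r$ and $K\ge e^{s_0}$, with $t_1:=\lfloor16ms_0K\rfloor<T_{r+1}$, a negligible $\nu$, and numbers*
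$$\sigma_i=(1+o(1))s_0K,\qquad\sigma_2-\sigma_1=K,\qquad\sigma_3-\sigma_2=WK,$$
*such that the following hold.*

*(a) If $t\le t_1$ and $|t-\sigma_i|\ge\nu K$, then $U(\mathsf P_i)-U(\mathsf P_{i-1})$ has the sign of $t-\sigma_i$ and absolute value at least $1+t$.*

*(b) If $K\le t\le13s_0K$, then $x_{w_m}=o(x_v)$ for all ordinary $v\in V_m$.*

*(c) At time $t_1$ we have $x_h=o(x_\ell)$. Also $x_v=o(x_u)$ for ordinary $v\ne u$ in $V_2$, and $x_v=o(x_{w_k})$ for ordinary $v\in V_k$ with $3\le k\le m$.*

**Proposition 5.** *At time $t_1$, the ratio $x_{v_+}/x_{v_-}$ is at least $4$ if $N\in L$ and at most $1/4$ otherwise.*

At that time the answer is held by two vertices of very small mass. The last proposition shows that it determines the limit.

**Proposition 6.** *If $x_{v_+}\ge4x_{v_-}$ at time $t_1$, then the normalized orbit converges to the point mass at $v_+$. The same holds with the signs exchanged.*

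**Theorem 2.** *For every elementary $L\subseteq\mathbb N$ there are symmetric nonnegative rational matrices $A,A'$, two vertices $v_\pm$, a nominal start and an integer $N_0$ with the following property. For all $N\ge N_0$ and every admissible start, the dynamics (1) for $A+A'/N$ converges to the point mass at $v_+$ if $N\in L$, and to the point mass at $v_-$ otherwise. Both points are strict local maximizers.*

*Proof.* Take $\phi$ from Proposition 1, the circuits for $\Lambda\phi$ from Proposition 2, and the graph of Section 3.2. Propositions 3–5 give the correct inequality between $x_{v_+}$ and $x_{v_-}$ at time $t_1$. Proposition 6 gives the limit. The loops at $v_\pm$ strictly exceed all other entries, so both point masses are strict local maximizers. ∎

The conclusion can also be obtained from a random start. Replace each vertex by identical copies, in number proportional to its nominal mass. The total masses of the classes then follow the original dynamics. With enough copies, the law of large numbers shows that a uniformly random point of the simplex has admissible totals with probability at least $0.99$. The number of copies does not depend on $N$.

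## 5. Consequences for GS-type Algorithms

We now remove the loops and use the standard starting points.

**Theorem 3.** *For every elementary $L$ there are affinity matrices $A,A'$ and disjoint vertex sets $S_\pm$ such that, for all large $N$:*

*(a) The uniform distributions $x^\pm$ on $S_\pm$ are strict local maximizers for $A+A'/N$. DSPC returns $x^+$ if $N\in L$ and $x^-$ otherwise.*

*(b) After one vertex is added, the same holds for GS started at that vertex.*

*(c) Statement (a) also holds for simple unweighted graphs $G_N$ in place of $A+A'/N$, with two cliques in place of $S_\pm$. The graph $G_N$ has $O(N)$ vertices and can be built in time polynomial in $N$.*

*Proof.* Let $k_v$ be the nominal mass of $v$ divided by that of $v_\pm$. This is an integer, because all nominal masses are powers of 2 and $\zeta$ is small. Put $\Omega=a(v_\pm,v_\pm)$.

(a) Replace $v$ by a class of $n_v=4k_v$ vertices. Keep the weights between classes. Inside class $v$, use zero diagonal and off-diagonal weight $a(v,v)n_v/(n_v-1)$. Vectors that are constant on classes remain so, and their class totals follow the dynamics of Theorem 2. The barycenter gives the nominal start.

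Let $S_\pm$ be the class of $v_\pm$. On its face, $g$ is strictly concave with maximum $\Omega$ at $x^\pm$. Every outside vertex has fitness below $\Omega$ there. So $x^\pm$ is a strict local maximizer.

(b) Let $\bar x$ be the barycenter. Join a new vertex to all others with weight $a=\bar x^TA\bar x$, so that $0<a\le g(\bar x)<\Omega$. The first expansion maximizes $2\theta(1-\theta)a+\theta^2g(\bar x)$ over $\theta\in[0,1]$. The maximum is at $\theta=1$, which is the point $\bar x$. The replicator stage then reaches the limit in (a). This is still a strict local maximizer, so GS stops.

(c) Choose a positive integer $D=O(N)$ such that all numbers $Da(v,v')/\Omega$ are even integers. Give class $v$ exactly $k_v(D+1)$ vertices. Give each of them $k_{v'}Da(v,v')/\Omega$ neighbors in class $v'$.

These degrees are even and smaller than the size of class $v'$, and the edge counts between two classes agree. They are therefore realized by circulant graphs inside classes and biregular bipartite graphs between classes. The class totals follow the original matrix multiplied by $D/((D+1)\Omega)$, which has the same dynamics. The classes of $v_\pm$ are cliques, and strictness follows as in (a). ∎

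**Theorem 4.** *None of the following problems is decidable in elementary time.*

1. *Does a given vertex belong to the cluster returned by DSPC? This holds even for simple unweighted graphs, and with the promise that the limit is a strict local maximizer.*
2. *Does a given vertex belong to the cluster returned by GS from a given starting vertex?*
3. *Is the point returned by DSPC a local maximizer?*

*Proof.* Suppose problem 1 or 2 is decidable in time $O(\exp_k)$. By Theorem 3, every elementary set is then decidable in time $O(\exp_{k+2})$, with the finitely many small inputs handled by a table. This contradicts the time hierarchy theorem [8].

For problem 3, modify Theorem 3(a). Replace the clique on the four vertices of $S_-$ by two disjoint edges of weight $4\Omega$. The orbit of the barycenter is unchanged. Now $x^-$ is not a local maximizer, since moving mass from one edge to the other increases $g$. The point $x^+$ still is one, so the same contradiction follows. ∎

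Under its promise, problem 1 is decidable. The strict local maximizers are finite in number and can be found by quantifier elimination. Each has an invariant neighborhood $\{x\in B:g(x)\ge c\}$ inside a small ball $B$, which can be found in the same way. One iterates until the orbit enters one of these disjoint sets. The next problem has no such algorithm.

**Theorem 5.** *There is an $n$ for which the following is undecidable. Given $n\times n$ affinity matrices $A$ and $E$, does DSPC return the same cluster for all the matrices $A+E/q$, $q=1,2,\dots$? The problem remains undecidable with "all sufficiently large $q$" in place of "all $q$", and for GS in place of DSPC.*

*Proof.* Let $\pi_e$ be the $e$-th prime. Let $L$ be the set of powers $\pi_e^k$, $k\ge1$, such that the $e$-th Turing machine halts on empty input within $k$ steps. This set is elementary. Take $A,A'$ from Theorem 3, and put $E=A'/\pi_e$ for large $e$.

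If machine $e$ never halts, the cluster is $S_-$ for every $q$. If it halts, each of $S_+$ and $S_-$ occurs for infinitely many $q$. A decision procedure would thus solve the halting problem for all but finitely many machines. ∎

## 6. Conclusions and Future Work

Monotonicity and compactness give GS-type algorithms a simple convergence theory. We have shown that their outputs can nevertheless encode every elementary set. No elementary-time criterion identifies the returned cluster or decides whether the limit is a local maximum.

These are worst-case results for exact arithmetic and for the limit of the iteration. They concern the particular maximizer that the algorithms select, and they do not bound the cost of finding some maximizer. The runs are far too long to simulate, so we report no experiments.

Three questions remain open. The construction uses exact equalities between weights, and we do not know the complexity after a random perturbation of all weights. The integrality test uses discrete time, so it does not cover the replicator flow. Finally, we do not know whether the cluster of a single run is computable without a promise.

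## References

[1] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *ACM EC*, 2023.

[3] L. Baum and J. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. Amer. Math. Soc.*, 73:360–363, 1967.

[4] O. Biggar, C. Papadimitriou, and G. Piliouras. On the complexity of learning Nash equilibria. arXiv:2602.16016, 2026.

[5] X. Fan and L. Cao. A convergence theorem for the graph shift-type algorithms. arXiv:1306.3002, 2013.

[6] J. B. S. Haldane. A mathematical theory of natural and artificial selection, Part I. *Trans. Cambridge Philos. Soc.*, 23, 1924.

[7] G. H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.

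[8] J. Hartmanis and R. Stearns. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.*, 117, 1965.

[9] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

[10] H. Liu and S. Yan. Robust graph mode seeking by graph shift. In *ICML*, 2010.

[11] V. Losert and E. Akin. Dynamics of games and genes: discrete versus continuous time. *J. Math. Biol.*, 17, 1983.

[12] S. Marchenkov. Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.*, 1:351–360, 2007.

[13] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[14] S. Mazzanti. Plain bases for classes of primitive recursive functions. *Math. Log. Q.*, 48, 2002.

[15] R. Mehta, I. Panageas, G. Piliouras, and S. Yazdanbod. The computational complexity of genetic diversity. In *ESA*, 2016.

[16] C. Papadimitriou, A. Schäffer, and M. Yannakakis. On the complexity of local search. In *STOC*, 1990.

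[17] M. Pavan and M. Pelillo. Dominant sets and pairwise clustering. *IEEE Trans. Pattern Anal. Mach. Intell.*, 29:167–172, 2007.

[18] M. Prunescu and L. Sauras-Altuzarra. On the representation of number-theoretic functions by arithmetic terms. arXiv:2407.12928, 2024.

[19] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.*, 15, 2003.

## Appendix A. Proof of Proposition 1

We use the digit-counting method of [13, 14], which is explained in [18].

Write the indicator $\chi$ of $L$ as a composition, as in Theorem 1. Introduce an unknown in $\mathbb N$ for each subterm. The relation $z=\max(x-y,0)$ is expressed by $x+z'=y+z$ and $zz'=0$. With $c=\max(1-y,0)$, the relation $z=\lfloor x/y\rfloor$ is expressed by
$$(1-c)x=z(y+c)+z',\qquad z'+z''+1=y+c.$$
All auxiliary unknowns are uniquely determined.

Require the output to be 1 and sum the squares of the equations. This gives an integer polynomial $P\ge0$ in $N$, $a_1,\dots,a_k$ and $2^{a_1},\dots,2^{a_k}$ with exactly $\chi(N)$ zeros in $\mathbb N^k$. Choose iterated exponentials $B$ and $b$ of $N$ such that any zero lies in $[0,B)^k$ and $P<2^b$ on this box.

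The number $(2^b-1)(2^b-P+1)$ is less than $2^{2b}$. Its binary digit sum is $2b$ if $P=0$. Otherwise it equals $(2^b-P)2^b+(P-1)$, whose two blocks are complementary, so the digit sum is $b$. Hence
$$M=\sum_{a\in\{0,\dots,B-1\}^k}2^{2b(a_1+a_2B+\dots+a_kB^{k-1})}(2^b-1)(2^b-P(a)+1)$$
has digit sum $b(B^k+\chi)$. By Kummer's theorem, this is the exponent of 2 in $\binom{2M}M$.

Expanding $P$ writes $M$ as a fixed combination of products of sums $\sum_{a<B}a^jz^a$, where each $z>1$ is a power of 2. Each such sum is a rational function of $B$, $z$ and $z^B$. So $M$ is an exp-log term.

Put $Z=2^{2M+20}$ and
$$\phi=2^{-bB^k-1}\,Z^M\exp\bigl(2M\ln(1+1/Z)\bigr).$$
By the binomial theorem, $Z^M(1+1/Z)^{2M}$ is a positive multiple of $Z$, plus $\binom{2M}M$, plus a remainder in $[0,2^{-20}]$. Since $M\ge bB^k$, the number $2^{bB^k+1}$ divides $Z$. Finally, $2^{-bB^k-1}\binom{2M}M$ lies in $\mathbb Z$ if $\chi=1$ and in $\mathbb Z+\frac12$ if $\chi=0$. ∎

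## Appendix B. Proof of Proposition 2

Let $\mathcal L_d$ consist of the differences of finite maxima of members of $\mathcal P_d$. The identity
$$\max_ip_i+\max_jp_j'=\max_{i,j}(p_i+p_j')$$
shows inductively that $\mathcal P_d$ is closed under addition. It follows that $\mathcal L_d$ is closed under sums, differences, $\max$ and $\min$. Also $\mathcal I\mathcal L_d\subseteq\mathcal P_{d+1}-\mathcal P_{d+1}$.

The construction uses finitely many values and times, each a function of $N$ as in Lemma 1. Their signs and their order are therefore eventually constant. We choose $k$ at the end so that they, and the reciprocals of the nonzero ones, are $o(s_0)$. Every function $f$ below satisfies $|f|\le s_0^{O(1)}(1+e^s)$. Only finitely many sources are used, which determines $J$.

We need two notions.

- A function $f$ is *realized at depth $d$* if, for every sufficiently large $i$, some $G\in\mathcal L_d$ makes $\sup|G/\alpha_i-f|$ negligible. Integer combinations of realized functions are realized.
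- A number $a\ge0$ is *timed at depth $d$* if there are $F\in\mathcal L_d$, an index $j$ and a set $Z\subseteq[-1,a+1]$ of negligible measure such that, off $Z$, we have $F\le0$ before $a$ and $F\ge\alpha_j$ after $a$.

The function $\Phi_*-\Phi_0$ is nonpositive for $s\le0$ and at least $\alpha_0s/4$ for $s\ge0$. So 0 is timed at depth 0. The following four rules hold.

**(R1)** *The functions $e^s$ and $e^s/N$ are realized at every depth.* Indeed, $\mathcal I^d\Phi_i/\alpha_i$ differs from $e^s$ by $e^{-s_0}$ times a polynomial in $s+s_0$.

**(R2)** *If $a$ is timed and $f$ is realized at depth $d$, then $\int_a^{\max(s,a)}f$ is realized at depth $d+1$.* Take $G$ with $i>j$, so that $|G|\le\alpha_j$. With $F_+=\max(F,0)$, put
$$\hat G=\max(-F_+,\min(G,F_+)).$$
Off $Z$, this equals $0$ before $a$ and $G$ after $a$. On $Z$ it is bounded by $\alpha_is_0^{O(1)}$, once we count $e^a$ among the values above. So $\mathcal I\hat G$ has the required property.

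**(R3)** *If $a$ is timed at depth $d$, then $a+\ln2$ is timed at depth $d+1$.* Take $G=\mathcal I^d\Phi_i\ge0$ and $F'=2\mathcal I\hat G-\mathcal IG$. On $[-s_0,-1]$ we have $F'=-\mathcal IG\le0$. Up to a negligible error, $F'/\alpha_i$ equals $-e^s$ before $a$ and $e^s-2e^a$ after $a$. So $F'$ times $a+\ln2$, with threshold $\alpha_{i+1}$. Its exceptional set is a negligible interval around $a+\ln2$.

**(R4)** *Let $a$ be timed and $f$ realized at depth $d$. If $f'\ge1/s_0$ on $[a,S]$ and $f(b)=0$ with $b\ge a$, then $b$ is timed at depth $d$.* Use $\min(F,G)$, and add to $Z$ a negligible interval around $b$.

**States.** Call a function *available from $a$* if it agrees on $[a,S]$ with a realized function. A *state* $(d,a,\mathcal V)$ means that, at depth $d$, the number $a$ is timed and the function $s-a$ and all constants in $\mathcal V$ are available from $a$. We require $1\in\mathcal V$ and call the members of $\mathcal V$ *stored*.

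We first obtain a state. At depth 1, the constant $1=e^s-\int_0^se^{s'}ds'$ is available from 0. The numbers $\ln2$ and $\ln3$ are timed, by (R3) and by (R4) with $e^s-3$. Integrate $e^s$ and $e^s/N$ over $[\ln2,\ln3]$, and integrate 1 from $\ln2$. At depth 2, the functions $1$, $1/N$ and $s-\ln2$ are then available from $\ln3$. Also $\ln6$ is timed, and hence so is $2+\ln2$. This gives the state $(2,\,2+\ln2,\,\{1,1/N\})$.

**One step.** In a state $(d,a,\mathcal V)$, rule (R4) times $a+v$ for every stored $v\ge0$. Let $b\ge a+1$ be timed, and consider any timed numbers $a\le a_1\le a_2\le b$. By (R1) and (R2), the following are available from $b$ at depth $d+1$, for every $v\in\mathcal V$:
$$v=\int_a^{a+1}v,\qquad v(a_2-a_1),\qquad e^{a_1},\qquad v(s-b-1).$$
By (R3) and (R4), $b+1$ is timed at depth $d+1$. We thus get a state with base $b+1$ that keeps the old values and stores the new constants.

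**Operations.** Sums and differences need no step. Since signs are eventually constant, it suffices to treat nonnegative operands.

- *Product.* Take $a_1=a$ and $a_2=a+v'$ to store $vv'$.
- *Quotient.* For $v>0$, one step gives a base $a'$ from which $v(s-a')-v'$ is available. So $a'+v'/v$ is timed, and a second step stores $v'/v$.
- *Exponential.* Store $e^a$ and $e^{a+v}$, and divide.
- *Logarithm of $v\in(1,2]$.* A step with $b=a+1$ stores $e^a$. A step with $b=a+4$ stores $e^av$ and leaves base $a+5$. Since $200>e^5$, rule (R4) applies to $e^s-200e^a$ and $e^s-200e^av$. Their zeros differ by $\ln v$, which the next step stores.

We therefore reach a state that stores $W$. In it, $a$, $a+1$ and $a+1+W$ are timed. Rule (R3) gives three expressions $F_1,F_2,F_3\in\mathcal P_d-\mathcal P_d$, at a common depth $d$, with the signs required in the proposition. Write $F_i=F_i^+-F_i^-$ with $F_i^\pm\in\mathcal P_d$, and put
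$$p_i=\sum_{l\le i}F_l^++\sum_{l>i}F_l^-.$$
Then $p_i-p_{i-1}=F_i$. ∎

## Appendix C. Proof of Proposition 3

**Part (a).** Let $\overline x_k$ and $\underline x_k$ be the largest and smallest masses in $V_k$, and put $\underline x_0=x_{c_r}$. We claim that, for $t\le T_{r+1}$,
$$\overline x_{k+1}\le\zeta'2^{-t}\underline x_k\qquad(0\le k\le m),\tag{2}$$
where $\zeta'=O(\zeta)$ is chosen so that this holds at time 0.

Assume (2) at a time $t<T_{r+1}$, and take $\eta\,a(w_0,w_1)\le\frac12$. The fitness of $c_r$ is at least $16(x_{c_{r-1}}+x_{c_r})$. Every fitness in $V_1$ is at most $4(x_{c_{r-1}}+x_{c_r})$.

For $k\ge1$, every fitness in $V_{k+1}$ is $O(\overline x_k)=O(\zeta)\underline x_{k-1}$. Every fitness in $V_k$ is at least a positive constant times $\underline x_{k-1}$. For small $\zeta$, all ratios in (2) are therefore at least halved, which proves the claim.

The contributions omitted in (a) have relative size $O(\zeta2^{-t})$. So (a) holds for small $\zeta$. The product of all the error factors is below $\sqrt2$.

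**Lower bounds in (b).** Put $\kappa_j=\lambda_j/\lambda_{j-1}\le16$ and $y_{r+2}=0$. Up to the error factors, one step multiplies $y_j$ by
$$\frac{1+\kappa_jy_j(1+y_{j+1})}{1+y_j+1/(\kappa_{j-1}y_{j-1})},\tag{3}$$
where the last term of the denominator is absent for $j=1$. Initially every $y_j\le\eta/2$.

If $y_{j-1},y_j,y_{j+1}\le\eta$, the multiplier is at most $64\eta\le\frac14$. So the thresholds are crossed in the order $T_1<T_2<\cdots$, and
$$y_j(t)\le\eta(64\eta)^t\qquad(t\le T_{j-1},\ j\ge2).$$

Before $T_1$, the quantity $1/y_1$ falls by at most $1/N+2y_2$ per step. It must fall from at least $2/\eta$ to below $1/\eta$, so $T_1\ge N$.

Between $T_{j-1}$ and $T_j$, expression (3) is at most $1+32y_j$. Hence
$$\frac1{y_j(t)}\ge\frac{(64\eta)^{-T_{j-1}}}{2\eta}-32(t-T_{j-1}).$$
This gives the stated bound on $T_j-T_{j-1}$.

**Finiteness and (c).** We use induction on $j$. Expression (3) is at least
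$$\frac{1+\kappa_jy_j}{1+y_j}\cdot\frac1{1+1/y_{j-1}},$$
with the second factor absent for $j=1$.

If $T_j$ were infinite, so would be $T_{r+1}$. By (c) for $j-1$, the second factors would have a positive infinite product. Then $y_j$ would be bounded below, and the first factor would make it grow geometrically. This is a contradiction.

Since $T_j-T_{j-1}\ge2^N$, the product of the second factors after $T_j$ is $1-o(1)$. So $y_j\ge\eta/2$ from $T_j$ on. The first factor is then at least $1+\eta_j$, which proves (c). ∎

## Appendix D. Proof of Proposition 4

We use Proposition 3(a) without further mention. Put $T=T_r$ and $y=y_r$, and let $\rho<1$ be a suitable constant.

**The first layer.** The ratios $\hat h=x_h/x_o$ and $\hat\ell=x_\ell/x_o$ have multipliers
$$\frac{2+y/2}{1+y}\qquad\text{and}\qquad\frac{2^{-12\gamma}+y}{1+y}.$$
Before $T$ we have $y\le\eta$, and afterwards $1/y=O(\rho^{t-T})$.

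Thus $\hat h$ grows geometrically until $T$. Put $T'=T+\log_2\hat h(T)$. Then $\hat h\asymp2^{T'-t}$ for $t\ge T$. With $K=1/\hat\ell(T_{r+1})$ we also have
$$\hat\ell=K^{-1}\bigl(1+O(\rho^{t-T})\bigr)\qquad(T\le t\le T_{r+1}).$$
By taking $\eta$ small we make $T'/T$ as close to 2, and $(\log_2K)/T$ as close to $12\gamma$, as we wish. In particular, $T'\ge1.9T$ and $|\log_2K-6\gamma T'|\le T'/2$. Proposition 3(b) also gives $T_{r+1}\ge K^2$ for small $\eta$.

**The second layer.** The ratio $z_{\beta,k}=x_{[\beta,k]}/x_{[0,0]}$ has multiplier
$$\frac{1+2^{-\beta}\hat h}{1+\hat h}\left(1+\frac{k\hat\ell}{1+2^{-\beta}\hat h}\right).$$
The sums of $1/\hat h$ and of $\hat\ell$ up to time $T'$ are bounded. So $z_{\beta,k}\asymp2^{-\beta t}$ for $t\le T'$. After $T'$, the logarithm of the multiplier is $k/K+O(\rho^{t-T'}+K^{-2})$. Therefore, for $T'\le t=O(TK)$,
$$z_{\beta,k}=\mu\,e^{kt/K}\bigl(1+O(\rho^{t-T'}+T/K)\bigr),\qquad\mu\asymp2^{-\beta T'}.\tag{4}$$

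Let $\mu_j$ and $\mu_*$ be these constants for $f_j$ and $f_*$. Define
$$e^{s_0}+1=\frac{2\mu_0}{\mu_*},\qquad\alpha_j=\frac{K\mu_je^{s_0}}{\ln2},\qquad S=(16m-1)s_0,\qquad s=\frac tK-s_0.$$
Then $s_0=T'\ln2+O(1)\ge T\ge\exp_{r-1}(N)$ and $|\ln K-6\gamma s_0|\le s_0$. In particular $t_1<T_{r+1}$.

The choices of $\gamma_0$ and $\gamma$ give $\alpha_j\ge e^{2S}\alpha_{j+1}$ and $\alpha_J\ge e^{s_0}$. They also give $z\le K^{-2/3}$ on $[T',t_1]$ for all of $f_*,f_j$. So Proposition 2 applies, and we put $\sigma_i=K(s_0+b_i)$.

**The trees.** Let $R_e$ be the $(e+1)$-fold partial sum of the sequence $U([0,0])$. First take zero offsets in the trees. We claim that the vertex of a subexpression $p\in\mathcal P_e$ satisfies
$$U=R_e(t)+K^ep(s)+O((1+t)^e)\qquad(t\le t_1).\tag{5}$$

For a leaf, the increment of $U-R_0$ is $\log_2(1+\sum az)$, where the sum runs over $f_*,f_j$ with their weights $a$. We have $\sum_tz^2=O(1)$, and the errors in (4) also contribute $O(1)$ in total. Moreover,
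$$\frac1{\ln2}\int_0^t\mu_je^{\tau/K}d\tau=\Phi_j(s),\qquad\frac1{\ln2}\int_0^t\mu_*e^{2\tau/K}d\tau=\Phi_*(s).$$
This proves (5) for $e=0$.

For the induction step, use $\log_2\sum2^{U}=\max U+O(1)$. The function $t\mapsto K^ep(s)$ has Lipschitz constant $O((1+t)^e)$ on $[0,t]$. Replacing the sum over time by an integral therefore costs $O((1+t)^{e+1})$, which proves (5).

Now give the leaves and the root of the $i$-th tree the offset $-iB$. The effect of the leaf offsets at depth $e$ is $-iB\binom te$, and after removing it the same recursion holds. Thus
$$U(\mathsf P_i)-U(\mathsf P_{i-1})=K^d(p_i-p_{i-1})(s)-B\left(1+\binom td\right)+O((1+t)^d),$$
with an error constant independent of $B$. For a large constant $B$, this is at most $-(1+t)$ wherever $p_i-p_{i-1}\le0$. Where $p_i-p_{i-1}\ge\alpha_J\ge e^{s_0}$, the first term dominates, since $t=O(s_0K)$. This proves (a).

**The spine.** The parents of $w_1$ contribute no more than those of $o$. A sufficiently negative offset for $w_1$ therefore ensures $a(w_1,w_2)x_{w_1}\le x_o$. Then $x_{w_2}=O(x_u)$, so the fitness of $w_3$ is within a constant factor of $x_u$.

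By induction on $k\ge3$, every ordinary $v\in V_k$ has $U(v)=R_{k-3}+O((1+t)^{k-2})$. Up to an error of the same order, $U(w_k)$ is the $(k-2)$-fold partial sum of $U(u)$.

By (4), $\ln z_{45,3}=3t/K-45s_0+O(1)$ after $T'$, and it is $O(s_0)$ before. For $K\le t\le t_1$ we obtain
$$U(w_k)-U(v)=\frac{t^{k-2}}{(k-2)!\,\ln2}\left(\frac{3t}{(k-1)K}-45s_0+O(1)\right).$$
This tends to $-\infty$ for $t\le13s_0K$ and to $+\infty$ at $t=t_1$. At $t_1$ we also have $z_{45,3}\to\infty$ and $\hat h=o(1/K)$. This proves (b) and (c). ∎

## Appendix E. The Integrality Test and Proof of Proposition 5

Here a vertex symbol also denotes its value of $U$, and *exponent $b$* means weight $2^b$. Constants in $O(\cdot)$ are absolute, and $t\le t_1$.

We repeatedly use the following fact. Suppose one parent of $v$ leads the others by a margin $M$, and the exponents are bounded by $b$ in absolute value. Then the increment of $U(v)$ is that parent's value plus its exponent, up to $O(2^{2b-M}+2^{-t})$.

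**Layer $d+4$: three switching times.** For $0\le i,l\le3$, give $\mathsf B_i$ exponent $2\min(i,l)-i$ on $\mathsf P_l$.

Up to $O(2^{-t})$, the increment of $\mathsf B_i-\mathsf B_{i-1}$ always lies in $[-1,1]$. By Proposition 4(a), it equals the sign of $t-\sigma_i$ outside the $\nu K$-neighborhoods of $\sigma_1,\sigma_2,\sigma_3$. Hence
$$\mathsf B_i-\mathsf B_{i-1}\le-t/2+O(1)\quad(t\le\sigma_3+K),\qquad\mathsf B_i-\mathsf B_{i-1}=t-\tau_i+O(1)\quad(t\ge\sigma_3+K),$$
for some real numbers $\tau_i=2\sigma_i+O(\nu K+1)$. Put $\delta=\tau_2-\tau_1$ and $\delta'=\tau_3-\tau_2$. Then $\delta\sim2K$ and $\delta'/\delta=W+o(1)$.

**Layer $d+5$: ramps.** Define
$$q_1=t-2\min(t,\tau_2),\qquad q_2=t-2\min(t,\tau_3),$$
$$q_3=t-3\min(t,\tau_3),\qquad q_4=q_3-\min(t,\tau_2)+\min(t,\tau_1).$$
For $t\le\tau_3$ we have $q_i\le-t/2$. Afterwards $q_i=t-z_i$, where
$$(z_1,z_2,z_3,z_4)=(2\tau_2,\ 2\tau_3,\ 3\tau_3,\ 3\tau_3+\delta).$$

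For $\kappa\in\{0,1\}^2\times\{0,\dots,8\}^2$, introduce a vertex $\mathsf C_\kappa$. Its exponent on $\mathsf B_l$ is the slope of $\sum\kappa_iq_i$ on $(\tau_l,\tau_{l+1})$, where $\tau_0=0$ and $\tau_4=\infty$. On this interval $\mathsf B_l$ leads, with margin at least half the distance to the endpoints, minus $O(1)$. The errors are summable, so
$$\mathsf C_\kappa-\mathsf C_0=\textstyle\sum_i\kappa_iq_i+O(1).$$

**Layer $d+6$: division.** For $j=0,1,2$, the parents of $\mathsf D_j$ are the $\mathsf C_\kappa$ with $\kappa_3\in\{0,2-j\}$ and $\kappa_4\in\{0,4j\}$. The exponent is $-j$, except that it is $-3$ when $j=2$ and $(\kappa_1,\kappa_2)=(1,0)$. The offset is $-jB_1$.

Before $z_3$, the three vertices have the same leading parent, with margin growing linearly away from $0,z_1,z_2,z_3$. This parent has $(\kappa_1,\kappa_2)=(1,0)$ between $z_1$ and $z_2$. After $z_3$, the increment of $\mathsf D_j-\mathsf D_{j-1}$ is $4(q_4)_+-(q_3)_++O(1)$. So, for $j=1,2$,
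$$\mathsf D_j-\mathsf D_{j-1}=X(t)-t-B_1-(j-1)\bigl|[0,t]\cap[z_1,z_2]\bigr|+O\bigl(1+(t-z_3)_+\bigr),\tag{6}$$
where $X(t)=2(t-z_4)_+^2-\frac12(t-z_3)_+^2$.

Put $\xi=t-z_3-2\delta$. Then $X\le0$ for $\xi\le0$, and $X=\frac32\xi^2+2\delta\xi$ for $\xi\ge0$. The main term of (6) vanishes at the positive root $\xi_j$ of
$$\tfrac32\xi^2+(2\delta-1)\xi=z_3+2\delta+B_1+2(j-1)\delta'.$$
Thus $\xi_j=O(s_0)$ and $\xi_2-\xi_1=\delta'/\delta+o(1)=W+o(1)$.

For $\xi\ge0$, the main term has slope at least $\delta$, while the error is $O(\delta+\xi)$. For $-2\delta\le\xi\le0$, the error $O(\delta)$ is dominated by $t$.

Call a step *ambiguous* if $\xi$ is within a large absolute constant of $\xi_1$ or $\xi_2$. There are at most $n_0$ such steps, with $n_0$ an absolute integer. At all other steps the leader is $\mathsf D_0$, then $\mathsf D_1$, then $\mathsf D_2$, with margin at least $B_1+\min(t,\delta)-O(1)$. The numbers of unambiguous steps led by $\mathsf D_0$ and by $\mathsf D_1$ are
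$$k_0=(6+o(1))s_0K,\qquad k_1=\Lambda\phi+O(1).$$

**Layer $d+7$: comparison with integer times.** Choose large integers in the order $\Lambda,n_1,Q,B_1$, with $n_1$ even and $4\Lambda\mid Q$. For $0\le j\le2n_1$, give $\mathsf E_j$ the exponents
$$-Qj,\qquad Qj(1-1/\Lambda),\qquad Qj$$
on $\mathsf D_0,\mathsf D_1,\mathsf D_2$. Put $Y_j=(\mathsf E_j-\mathsf E_{j-1})/Q$. Choose the offsets so that $Y_j$ nominally starts at $-\iota_j$, where
$$\iota_{2i-1}=(2n_0+\tfrac52)i-\tfrac14,\qquad\iota_{2i}=(2n_0+\tfrac52)i+\tfrac14.$$

In unambiguous steps, $Y_j$ changes by $-1$, $1-1/\Lambda$ or $1$, according to the leader. For large $B_1$ the total error is $O(1/Q)$.

In an ambiguous step, the increment of $\mathsf E_j$ is $\psi(j)+O(1)$. Here $\psi$ is a maximum of three affine functions with slopes $-Q$, $Q(1-1/\Lambda)$ and $Q$, so it has at most two breakpoints. After the last ambiguous step we therefore have
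$$Y_j=t-\theta_j+O(1/Q),\qquad\theta_j=\iota_j+2k_0+k_1/\Lambda+\epsilon_j,\qquad0\le\epsilon_j\le2n_0,$$
where $\epsilon_j$ is the sum of $1-(\psi(j)-\psi(j-1))/Q$ over the ambiguous steps. Until then, $Y_j\le-1-\min(t,k_0/2)$.

Call $i\in\{1,\dots,n_1\}$ *clean* if no $\psi$ has a breakpoint in $(2i-2,2i)$. All but at most $2n_0$ indices are clean. For clean $i$, we have $\epsilon_{2i-1}=\epsilon_{2i}$, and this number is within $n_0/\Lambda$ of an integer.

So the interval $[\theta_{2i-1},\theta_{2i}]$ has length $\frac12$, and its center is $\phi+i/2+O(1/\Lambda)$ modulo 1. For large $\Lambda$, the center is within $\frac1{50}$ either of an integer, which we call a *hit*, or of a half-integer. By Proposition 1, the hits are the even clean indices if $N\in L$, and the odd clean indices otherwise.

**The output.** Give $v_+$ weight 2 on $\mathsf E_{2i-1}$ for even $i$, and give $v_-$ weight 2 on $\mathsf E_{2i-1}$ for odd $i$. All other weights between $v_\pm$ and the $\mathsf E_j$ are 1. Put
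$$\pi_i=\frac{x_{\mathsf E_{2i-1}}}{\sum_jx_{\mathsf E_j}+a(w_m,v_\pm)\,x_{w_m}}\le2^{-Q\max(-Y_{2i-1},\,Y_{2i})}.$$
Up to the error factors, $x_{v_+}/x_{v_-}$ has multiplier
$$\frac{1+\sum_{i\text{ even}}\pi_i}{1+\sum_{i\text{ odd}}\pi_i}.$$

For every $i$ we have $\sum_t\pi_i=O(1)$. If $i$ is clean and not a hit, all integers are at distance at least $\frac15$ from its interval, so $\sum_t\pi_i=O(2^{-Q/5})$.

If $i$ is a hit, consider the integer time nearest to the center. Since $\theta_{2l+1}-\theta_{2l}\ge2$ for all $l$ and the $\epsilon_j$ differ by at most $2n_0$, different hits have different times. At that time $\mathsf E_{2i-1}$ leads all other $\mathsf E_j$ by at least $Q/5-O(1)$. The time is $(12+o(1))s_0K$, so Proposition 4(b) applies, and $\pi_i\ge\frac12$.

Each hit thus contributes at least $\log_2\frac32>\frac12$ to the binary logarithm of the ratio of the correct output to the other one. At time $t_1$ this logarithm is at least
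$$\tfrac12\left(\tfrac{n_1}2-2n_0\right)-O(1)-O(n_12^{-Q/5}).$$
This exceeds 2 when $n_1$, and then $Q$, are large. ∎

## Appendix F. Proof of Proposition 6

**The answer is frozen.** Fix a small constant $\varepsilon>0$. We claim that, for all $t\ge t_1$:

1. $y_j\ge4$ for $1\le j\le r$;
2. $x_h\le x_\ell/3$;
3. $x_v\le\varepsilon x_u$ for ordinary $v\ne u$ in $V_2$;
4. $x_v\le\varepsilon2^{t_1-t}x_{w_k}$ for ordinary $v\in V_k$ with $3\le k\le m$.

These hold at $t_1$ by Propositions 3(c) and 4(c). We check that they persist, now using the exact fitnesses.

For 1, the clock's contribution to the fitness of $c_j$ exceeds its contribution to that of $c_{j-1}$ by
$$(\lambda_j-\lambda_{j-1})x_{c_j}+\lambda_jx_{c_{j+1}}-\lambda_{j-2}x_{c_{j-2}}\ge0,$$
with the last term absent for $j=1$. For $j=r-1$, the contribution of $V_1$ only helps. For $j=r$, it adds $(1-2^{-12\gamma})x_\ell-\frac32x_h\ge0$.

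For 2, the fitness of $h$ is at most $x_{c_r}+(1+O(\varepsilon))x_u$. That of $\ell$ is at least $x_{c_r}+3x_u$.

For 3, the fitness of $v$ is at most $x_o+x_h+2x_\ell+O(\varepsilon)x_{w_3}$. That of $u$ is at least $x_o+3x_\ell+x_{w_3}$.

For 4, the parents of $v$ contribute $O(\varepsilon)x_{w_{k-1}}$, or $O(\varepsilon)x_u$ if $k=3$. The next layer contributes $O(\varepsilon)x_{w_{k+1}}$, or at most $2(x_{v_+}+x_{v_-})$ if $k=m$. In every case the total is at most half the fitness of $w_k$.

This proves the claim. By 4, as long as $x_{v_+}\ge x_{v_-}$, their ratio is multiplied by at least $1-O(\varepsilon2^{t_1-t})$ in each step. For small $\varepsilon$ we conclude that
$$x_{v_+}\ge2x_{v_-}\qquad\text{for all }t\ge t_1.\tag{7}$$

**The mass reaches the output.** Normalize the orbit. At time $T_{r+1}$, inequality (2) and Proposition 3(c) show that $c_r$ and $c_{r+1}$ carry mass $1-o(1)$. Since $y_{r+1}>\eta$,
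$$g\ge\lambda_r(x_{c_r}+x_{c_{r+1}})^2+(\lambda_{r+1}-\lambda_r)x_{c_{r+1}}^2>\lambda_r.$$
The objective never decreases, and every vertex outside the spine has fitness at most $\lambda_r$. So the masses of all such vertices tend to zero.

All accumulation points are therefore fixed points supported on the spine. There are finitely many of these, because the principal submatrices on the spine are nonsingular. Since $x(t+1)-x(t)\to0$, the orbit converges, and its limit $x^*$ is a KKT point.

Suppose some $w_k$ is in the support of $x^*$, and take the least such $k$. If $k<m$, the increasing spine weights give $w_{k+1}$ strictly greater fitness than $w_k$. If $k=m$, the heavier of $v_\pm$ has strictly greater fitness than $w_m$. Both cases contradict the KKT condition.

So $x^*$ is supported on $\{v_+,v_-\}$. The only fixed points there are the two point masses and their midpoint. By (7), $x^*$ is the point mass at $v_+$. The argument with the signs exchanged is identical. ∎
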